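\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\al}{\alpha}
\newcommand{\ii}{\mathrm{i}}

\title{One trajectory determines a fractional differential equation}
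\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that memory removes the nonlinear obstructions to discovering a governing equation from a single trajectory. There is a countable set of orders, independent of the system, outside which the following holds for every closed-form vector field $f$, in every dimension, and for every initial condition. A bounded solution of the Caputo system $D_t^\al u=f(u)$ determines $\al$ and $f$ among all closed-form equations if and only if it does not lie in a hyperplane. Under explicit nondegeneracy conditions, one scalar observable of the solution already determines the order, the number of hidden states, the vector field, and the observation function of a smallest model, up to an affine change of coordinates. Both statements are false for ordinary differential equations. They follow from a description of all closed-form relations along a trajectory, which allows several distinct orders and fails at every rational order. For arbitrary orders, we prove uniqueness for almost every initial condition under a spectral condition at one equilibrium. We also characterize uniqueness for periodic equations with a fractional Laplacian and trigonometric polynomial initial data. As a consequence, the exact pSTLSQ algorithm of Wendels and Kutz recovers the true equation from sufficiently accurate samples of one trajectory, without an initial guess near the true order.
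\end{abstract}

\section{Introduction}\label{sec:intro}

Every method that learns a differential equation from measurements presupposes that the measurements single out one equation. In the Sparse Identification of Nonlinear Dynamics (SINDy) \cite{brunton}, this is ensured when the library terms are linearly independent along the observed solution. For ordinary differential equations (ODEs), independence can fail along every solution. If $\dot u=f(u)$ conserves an energy $H$, then the solution starting at $\chi$ also solves $\dot u=f(u)+(H(u)-H(\chi))w(u)$ for every vector field $w$.

Wendels and Kutz \cite{wk} recently studied parameterized SINDy (pSINDy), in which the left-hand side contains an unknown parameter. Their first class of examples consists of the Caputo systems
\begin{align}\label{eq:intro}
D_t^\al u=f(u),\qquad u(0)=\chi,
\end{align}
where both the order $\al$ and the vector field $f$ are to be learned. They minimize $\|A\xi-b_\al\|_2^2+\lambda^2\|\xi\|_0$ over $\al$ and $\xi$ by a parameterized sequentially thresholded least-squares (pSTLSQ) algorithm, where $A$ contains the sampled library and $b_\al$ discretizes $D_t^\al u$. Their analysis assumes that $A$ has full column rank. Depending on the statement, it also assumes that the parameter updates have unique solutions, that the iteration starts near a minimizer, or that the parameter converges to its true value. Their experiments exhibit competing representations, in which a wrong order fits the data together with wrong terms. This leaves open whether, and when, a trajectory determines the pair $(\al,f)$ at all.

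Several works address the corresponding question for ODEs. A linear system is determined by one trajectory exactly when the trajectory lies in no proper subspace \cite{stanhope}. Among polynomial systems, uniqueness is equivalent to algebraic independence of the solution components \cite{scholl}, which is in general hard to verify. The work \cite{shumaylov} obtains uniqueness among analytic vector fields from chaos on a sufficiently large attractor and shows that a first integral rules it out. The zero-one law of \cite{boulle} states that a finite analytic library is identified either by almost every experiment or by none, but it does not by itself say which case occurs. With hidden states, minimal nonlinear realizations of an input-output map are unique up to a diffeomorphism \cite{sussmann}.

Less is known for fractional equations. Structural identifiability of linear models is analyzed in \cite{alavi}, and local identifiability of spatial orders on a fixed support in \cite{thanasutives}. The work \cite{hossain} reads the order of a Caputo epidemic model from its leading behavior at $t=0$, an observation that we also use. In \cite{bhalekar} it is argued that Caputo systems have no curved invariant manifolds. Invariance concerns all solutions starting on a manifold, and since \eqref{eq:intro} does not generate a flow, its failure does not prevent an individual trajectory from lying on one. We are not aware of an earlier result that decides uniqueness from one trajectory for general nonlinear Caputo systems.

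In this work, we decide it for all orders outside one countable set. We call the remaining orders generic, and we emphasize that no genericity is required of $f$ or $\chi$. The candidates may be any analytic formulas built from polynomials, quotients, powers, exponentials, logarithms, and trigonometric functions, with arbitrary real constants. Our main result, Theorem \ref{thm:main}, describes all relations of this kind along a trajectory. For a bounded trajectory, it says that they all come from linear relations. Thus, \emph{if the library $\{1,u^1,\dots,u^n\}$ has full rank along the trajectory, then so does every linearly independent closed-form library, and $(\al,f)$ is unique} (Corollary \ref{cor:iff}). The criterion known for linear ODEs therefore governs nonlinear fractional systems, whether or not they are chaotic. We then show that one scalar observable determines a model with hidden states up to an affine change of coordinates (Theorem \ref{thm:hidden}).

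Some orders have to be excluded, as Theorem \ref{thm:main} fails at every rational order. We therefore give a second result, Theorem \ref{thm:all}, that applies to explicitly given orders, including rational ones, and to almost every initial condition. Theorem \ref{thm:pde} treats the fractional Laplacian, and Theorem \ref{thm:pstlsq} turns the uniqueness results for Caputo systems into a global recovery guarantee for pSTLSQ.

The proof of the main result rests on a simple observation. A formula contains finitely many real constants, whereas the expansion of $u$ in powers of $t^\al$ involves infinitely many algebraically independent numbers $\Gamma(1+k\al)$. Any relation along the trajectory can thus be differentiated with respect to almost all of these numbers. Studying a power series through the field generated by its coefficients goes back to Ritt and Gourin \cite{ritt}. The use of field derivations is modeled on Ax \cite{ax}, and countable exceptional sets of exponents occur in a similar way in \cite{bays}.

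Section \ref{sec:prelim} introduces the setting. Section \ref{sec:main} contains the main theorem and its consequences for identifiability. Section \ref{sec:ext} treats arbitrary orders and fractional partial differential equations (PDEs), Section \ref{sec:pstlsq} treats pSTLSQ, and Section \ref{sec:discussion} discusses what remains open. Two auxiliary results are proved in the appendices.

\textbf{Notation and conventions.} We write $\NN=\{0,1,\dots\}$, and $[z^k]H$ or $H_k$ for the coefficient of $z^k$ in a power series $H$. Superscripts on vectors denote components, and $Df$ is the Jacobian of $f$. For $\al\in\RR^m$ we set $t^\al:=(t^{\al^1},\dots,t^{\al^m})$. Throughout, $X\subseteq\RR^n$ is open and connected, and $J\subset(0,T)$ is an arbitrary compact interval of positive length.

\section{Preliminaries}\label{sec:prelim}

\subsection{Caputo systems}

For $a>0$ and $b\in(0,1]$, the fractional integral and the Caputo derivative are
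\begin{align*}
I^av(t):=\frac1{\Gamma(a)}\int_0^t(t-\tau)^{a-1}v(\tau)\,\mathrm d\tau,\qquad D_t^bv:=\frac{\mathrm d}{\mathrm dt}I^{1-b}\bigl(v-v(0)\bigr),
\end{align*}
with $I^0$ the identity. The operators $I^a$ are injective and satisfy $I^aI^b=I^{a+b}$ and $I^at^\mu=\frac{\Gamma(1+\mu)}{\Gamma(1+\mu+a)}t^{\mu+a}$ \cite{podlubny}.

As in \cite{wk}, the components may have shared or distinct orders. We fix a map $\sigma:\{1,\dots,n\}\to\{1,\dots,m\}$ and consider
\begin{align}\label{eq:system}
D_t^{\al^{\sigma(\ell)}}u^\ell=f^\ell(u),\quad \ell=1,\dots,n,\qquad u(0)=\chi,
\end{align}
where $f:X\to\RR^n$ is real analytic. Equation \eqref{eq:intro} is the case $m=1$. A solution is a continuous function $u:[0,T]\to X$ with $u^\ell=\chi^\ell+I^{\al^{\sigma(\ell)}}f^\ell(u)$, and it is uniquely determined by $\chi$. For $k\in\NN^m$, we call $k\cdot\al$ the \emph{weight} of $k$ and set
\begin{align*}
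\gamma_k:=\Gamma(1+k\cdot\al).
\end{align*}
The following regularity properties are classical for a single order \cite{miller,lubich}. Appendix \ref{ap:reg} gives a proof in our setting.

\begin{lemma}\label{lem:reg}
Let $\al\in(0,1]^m$, and let $u$ solve \eqref{eq:system}.
\begin{itemize}
\item[(a)] There is a convergent power series $U(z)=\sum_{k\in\NN^m}U_kz^k$ with $u(t)=U(t^\al)$ for small $t$. Its coefficients are determined by $U_0=\chi$ and
\begin{align}\label{eq:recursion}
\gamma_kU_k^\ell=\gamma_{k-e}\,[z^{k-e}]f^\ell(U),\qquad k\ne0,
\end{align}
where $e$ is the $\sigma(\ell)$th unit vector and the right-hand side is zero if $k-e\notin\NN^m$.
\item[(b)] The functions $u$ and $D_t^bu$, $b\in(0,1]$, are real analytic on $(0,T)$.
\end{itemize}
\end{lemma}

By part (b), an analytic identity between these functions that holds on $J$ holds on all of $(0,T)$. We use this without further mention.

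\subsection{Candidate functions and generic orders}

\textbf{Functions of finite type.} We say that a function analytic near a point is of \emph{finite type} at that point if its Taylor coefficients there lie in a field of finite transcendence degree over $\QQ$. Polynomials with real coefficients, real powers, $\exp$, $\log$, and $\sin$ have this property wherever they are analytic. It is preserved by sums, products, quotients, compositions, and derivatives. Hence every finite formula in these functions, with arbitrary real constants, is of finite type wherever its constituents are analytic. These are the closed-form functions of Section \ref{sec:intro}. We denote by $\Ff$ the space of scalar or vector-valued functions that are analytic on $X$ and of finite type at $\chi$.

\textbf{Generic orders.} We call $\al\in(0,1)^m$ \emph{generic} if the family $\Gamma(1+k\cdot\al)$, indexed by $k\in\QQ_{\ge0}^m\setminus\{0\}$, is algebraically independent over $\QQ$. In this case distinct $k\in\NN^m$ have distinct weights, and $\al/q$ is generic for every integer $q\ge1$.

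\begin{lemma}\label{lem:generic}
Almost every $\al\in(0,1)^m$ is generic. For $m=1$, all but countably many $\al$ are generic.
\end{lemma}

\begin{proof}
Let $k_1,\dots,k_r\in\QQ^m_{\ge0}$ be distinct and nonzero. We show that the functions $\al\mapsto\Gamma(1+k_j\cdot\al)$ on $(0,\infty)^m$ are algebraically independent. The nongeneric orders then lie in the zero sets of countably many nonzero analytic functions, which gives both claims.

We restrict to a ray $\al=sa$, $s>0$, for which the numbers $k_j\cdot a$ are distinct positive integers. It then suffices to show that the monomials $M_e(s)=\prod_{j\ge1}\Gamma(1+js)^{e_j}$ are linearly independent over $\CC(s)$. Suppose that $\sum_eT_e=0$ is a shortest relation, where $T_e$ is a nonzero rational function times $M_e$. Each ratio $T_e(s+1)/T_e(s)$ is rational. These ratios all coincide, since otherwise shifting $s$ by one and eliminating a term would give a shorter relation. For two distinct indices $e,e'$ in the relation, the meromorphic function $T_e/T_{e'}$ is therefore $1$-periodic. It has no zeros or poles in some right half-plane, and hence none at all. However, if $j$ is the largest index with $e_j\ne e_j'$, it has a zero or pole at $s=-N-1/j$ for every large integer $N$. This is a contradiction.
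\end{proof}

\textbf{Derivations.} A derivation of a field is an additive map $\delta$ from the field to itself with $\delta(ab)=a\,\delta b+b\,\delta a$. We let derivations act on power series coefficient by coefficient.

\begin{lemma}\label{lem:derivation}
Let $\FF$ be $\RR$ or $\CC$, let $K\subset\FF$ be a subfield of finite transcendence degree over $\QQ$, and let $a_1,a_2,\ldots\in\FF$ be algebraically independent over $\QQ$. For all but finitely many $j$, there is a derivation $\delta_j$ of $\FF$ that vanishes on $K$ and satisfies $\delta_ja_j=a_j$ and $\delta_ja_i=0$ for $i\ne j$.
\end{lemma}

\begin{proof}
The transcendence degree of $K(a_1,\dots,a_N)$ over $\QQ(a_1,\dots,a_N)$ is finite and nonincreasing in $N$, and so it is constant for $N\ge N_0$. By additivity of transcendence degrees, $K(a_1,\dots,a_N)$ has transcendence degree $N-N_0$ over $K':=K(a_1,\dots,a_{N_0})$. Hence the $a_j$ with $j>N_0$ are algebraically independent over $K'$, and we complete them to a transcendence basis $B$ of $\FF$ over $K'$. For $j>N_0$, the derivation $a_j\,\partial/\partial a_j$ of $K'(B)$ extends to $\FF$, because derivations extend along algebraic extensions in characteristic zero.
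\end{proof}

\section{Identifiability from one trajectory}\label{sec:main}

Throughout this section, we assume the following.

\begin{assumption}\label{ass:main}
The order $\al$ is generic, $f\in\Ff$, and $u$ solves \eqref{eq:system}.
\end{assumption}

\subsection{Relations along a trajectory}

One source of nonlinear relations is present at every order. The solution of $D_t^\al x=1$, $D_t^\al y=x$ starting at the origin is a polynomial in $t^\al$ and lies on a parabola. To separate such polynomial components from the rest, we define
\begin{align*}
\Pp:=\{c\in\RR^n: c\cdot U(z)\text{ is a polynomial in }z\},\qquad V:=\Pp^\perp.
\end{align*}
We call $u$ \emph{nondegenerate} if $V=\RR^n$. The following theorem shows that the polynomial components are the only source of relations.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:main} holds. Let the scalar function $h(z,x)$ be of finite type at $(0,\chi)$, and suppose that $h(t^\al,u(t))=0$ for small $t$. Then
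\begin{align}\label{eq:cylinder}
h\bigl(z,U(z)+v\bigr)=0
\end{align}
for all small $z\in\RR^m$ and $v\in V$. In particular, if $u$ is nondegenerate, then $h$ vanishes identically near $(0,\chi)$.
\end{theorem}

\begin{proof}
Since the weights are distinct, a nonzero convergent series evaluated at $z=t^\al$ is asymptotic to its term of lowest weight as $t\to0$. Hence $h(z,U(z))=0$.

Let $K$ be a field of finite transcendence degree that contains the entries of $\chi$, the Taylor coefficients of $f$ and $h$, the entries of a basis of $\Pp$, and the coefficients of the polynomials $c\cdot U$ for $c$ in this basis. Applying Lemma \ref{lem:derivation} to the numbers $\gamma_k$, $k\ne0$, gives derivations $\delta_k$ of $\RR$ for all but finitely many $k$.

We first determine $\delta_kU$ to leading order. By \eqref{eq:recursion} and induction on the weight, the entries of $\gamma_jU_j$ lie in the field generated by $K$ and by the $\gamma_i$ with $i\cdot\al<j\cdot\al$. Thus $\delta_kU_j=0$ if $j$ has smaller weight than $k$, and $\delta_k(\gamma_kU_k)=0$. This gives
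\begin{align}\label{eq:leading}
\delta_kU=-U_kz^k+\text{terms of larger weight}.
\end{align}
Moreover, $c\cdot\delta_kU=\delta_k(c\cdot U)=0$ for $c$ in the chosen basis of $\Pp$, so all coefficients of $\delta_kU$ lie in $V$.

Each coefficient of $h(z,U)$ is a polynomial over $K$ in finitely many coefficients of $U$, so the chain rule applies to $\delta_k$. Let $Q(z)$ be the orthogonal projection of $\nabla_xh(z,U(z))$ onto $V$. Then
\begin{align}\label{eq:chain}
0=\delta_k\bigl(h(z,U)\bigr)=\nabla_xh(z,U)\cdot\delta_kU=Q\cdot\delta_kU.
\end{align}
Suppose that $Q\ne0$, and let $cz^a$ with $c\in V\setminus\{0\}$ be its term of lowest weight. By \eqref{eq:leading}, the coefficient of $z^{a+k}$ on the right of \eqref{eq:chain} is $-c\cdot U_k$. Hence $c\cdot U_k=0$ for all but finitely many $k$. This means that $c\in\Pp=V^\perp$, which is a contradiction. Therefore $Q=0$.

We have shown that $(\partial_vh)(z,U(z))=0$ for every $v\in V$, where $\partial_v=v\cdot\nabla_x$. Since $\partial_vh$ is again of finite type, induction gives $(\partial_v^jh)(z,U(z))=0$ for all $j\ge0$. Taylor expansion in $v$ now proves \eqref{eq:cylinder}.
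\end{proof}

For bounded solutions, the space $V$ can be read from the data, and for a single order it can also be read from the equation.

\begin{proposition}\label{prop:bounded}
Suppose that Assumption \ref{ass:main} holds and that $u$ extends to a bounded solution on $[0,\infty)$. Then $\chi+V$ is the affine hull of $u(J)$. If $m=1$, it is also the smallest affine subspace through $\chi$ to which $f$ is tangent near $\chi$.
\end{proposition}

\begin{proof}
If $c\in\Pp$, then $c\cdot u(t)$ is a finite sum of nonnegative powers of $t$ for small $t$, and by analyticity for all $t$. Being bounded, it is constant. Conversely, if $c\cdot u$ is constant on $J$, then $c\cdot U$ is constant. This proves the first claim.

Let $m=1$ and $c\in\Pp$. Then $c\cdot f(u)=D_t^\al(c\cdot u)=0$, and \eqref{eq:cylinder} at $z=0$ gives $c\cdot f(\chi+v)=0$ for small $v\in V$. Thus $f$ is tangent to $\chi+V$ near $\chi$. If $f$ is tangent to $\chi+W$ near $\chi$, then \eqref{eq:recursion} gives $U_k\in W$ for all $k\ge1$, and hence $V\subseteq W$.
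\end{proof}

\subsection{Conditions for recovery of the order and the vector field}

A competing equation may assign different orders to the components. To exclude this, we need to know when a function of the state is a fractional integral of other such functions.

\begin{lemma}\label{lem:linear}
Suppose that Assumption \ref{ass:main} holds and that $u$ is nondegenerate. Let $h_0,\dots,h_r\in\Ff$ be scalar functions, where $r\ge0$, and let $a_1,\dots,a_r>0$. If $h_0(u)=\sum_{i=1}^rI^{a_i}h_i(u)$, then $h_0(x)=c\cdot(x-\chi)$ for some $c\in\RR^n$.
\end{lemma}

\begin{proof}
Comparing the coefficients of $t^{k\cdot\al}$ gives
\begin{align*}
\gamma_k\,[z^k]h_0(U)=\sum_{(i,j)\,:\,j\cdot\al+a_i=k\cdot\al}\gamma_j\,[z^j]h_i(U).
\end{align*}
Let $\delta_k$ be as in the proof of Theorem \ref{thm:main}, with $K$ containing the Taylor coefficients of all $h_i$. Only indices of smaller weight than $k$ occur on the right, so $\delta_k$ annihilates this side. Hence $\delta_k[z^k]h_0(U)=-[z^k]h_0(U)$. On the other hand, the chain rule and \eqref{eq:leading} give $\delta_k[z^k]h_0(U)=-c\cdot U_k$ with $c:=\nabla h_0(\chi)$. Since this holds for all but finitely many $k$, the series $h_0(U)-c\cdot U$ is a polynomial $R(z)$. Theorem \ref{thm:main}, applied to $h_0(x)-c\cdot x-R(z)$, shows that $h_0$ is affine. Evaluating the assumed identity at $t=0$ gives $h_0(\chi)=0$.
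\end{proof}

\begin{theorem}\label{thm:recovery}
Suppose that Assumption \ref{ass:main} holds and that $u$ is nondegenerate. Then linearly independent scalar functions $\theta^1,\dots,\theta^p\in\Ff$ give linearly independent functions $\theta^1(u),\dots,\theta^p(u)$ on $J$. Moreover, let $\beta\in(0,1]^n$ and $g\in\Ff$ satisfy $D_t^{\beta^\ell}u^\ell=g^\ell(u)$ on $J$ for all $\ell$, and assume one of the following.
\begin{itemize}
\item[(a)] Both equations have a single order, i.e., $m=1$ and $\beta^1=\dots=\beta^n$.
\item[(b)] The $2n$ functions $f^1,\dots,f^n,x^1-\chi^1,\dots,x^n-\chi^n$ are linearly independent.
\end{itemize}
Then $\beta^\ell=\al^{\sigma(\ell)}$ for all $\ell$, and $g=f$.
\end{theorem}

\begin{proof}
The first claim follows by applying Theorem \ref{thm:main} to a linear combination of the $\theta^i$. Once the orders agree, applying it to $f^\ell-g^\ell$ gives $g=f$. It remains to identify the orders. The competing equation holds on $(0,T)$, and integrating it gives
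\begin{align}\label{eq:two}
u^\ell-\chi^\ell=I^{\al^{\sigma(\ell)}}f^\ell(u)=I^{\beta^\ell}g^\ell(u).
\end{align}

In case (a), write $b$ for the common value of the $\beta^\ell$. Since $u$ is not constant, uniqueness of solutions gives $f(\chi)\ne0$ and $g(\chi)\ne0$. As $t\to0$, the function $u(t)-\chi$ is then asymptotic both to $f(\chi)t^\al/\Gamma(1+\al)$ and to $g(\chi)t^b/\Gamma(1+b)$. Hence $b=\al$.

In case (b), fix $\ell$ and set $a=\al^{\sigma(\ell)}$ and $b=\beta^\ell$. If $b>a$, then \eqref{eq:two} gives $f^\ell(u)=I^{b-a}g^\ell(u)$. By Lemma \ref{lem:linear}, $f^\ell=c\cdot(x-\chi)$, which contradicts (b). If $b<a$, the same argument gives $I^{a-b}f^\ell(u)=g^\ell(u)=c\cdot(u-\chi)$, and therefore
\begin{align*}
I^{a-b}f^\ell(u)-\sum_{j=1}^nc^jI^{\al^{\sigma(j)}}f^j(u)=0.
\end{align*}
Collecting integrals of equal order, we write this as $\sum_iI^{a_i}h_i(u)=0$ with distinct $a_i$ and with $h_i$ in the span of $f^1,\dots,f^n$. Since $a-b\ne a$, the function belonging to the order $a-b$ contains $f^\ell$ with coefficient one, so it is nonzero. Let $h_0$ be the nonzero function of smallest order $a_0$. Cancelling $I^{a_0}$ and applying Lemma \ref{lem:linear} gives $h_0=c'\cdot(x-\chi)$, which again contradicts (b). Thus $b=a$.
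\end{proof}

For a single order and a bounded solution, we obtain a complete characterization.

\begin{corollary}\label{cor:iff}
Let $\al\in(0,1)$ be generic, let $f\in\Ff$, and let $u$ be a bounded solution of \eqref{eq:intro} on $[0,\infty)$. Then the following are equivalent.
\begin{itemize}
\item[(i)] The only pair $(\beta,g)\in(0,1]\times\Ff$ with $D_t^\beta u=g(u)$ on $J$ is $(\al,f)$.
\item[(ii)] Every linearly independent library in $\Ff$ remains linearly independent along $u$ on $J$.
\item[(iii)] The functions $1,u^1,\dots,u^n$ are linearly independent on $J$.
\item[(iv)] There is no proper affine subspace through $\chi$ to which $f$ is tangent near $\chi$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{prop:bounded}, both (iii) and (iv) state that $u$ is nondegenerate. They imply (i) and (ii) by Theorem \ref{thm:recovery}, and (ii) contains (iii) as a special case. If (iii) fails, then $c\cdot(u-\chi)=0$ for some $c\ne0$, and $g(x)=f(x)+(c\cdot(x-\chi))c$ violates (i).
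\end{proof}

\begin{example}
Consider the fractional Van der Pol oscillator $D_t^{\al^1}x=y$, $D_t^{\al^2}y=\mu(1-x^2)y-x$ with $\mu>0$, as in \cite{wk}. Condition (b) of Theorem \ref{thm:recovery} holds exactly when $y(0)\ne0$. If instead $y(0)=0$ and $\al^1+\al^2\le1$, then composing the two integral equations gives
\begin{align*}
D_t^{\al^1+\al^2}x=\mu(1-x^2)y-x.
\end{align*}
This is an exact competing representation of the first equation, so condition (b) cannot be omitted. \hfill$\blacksquare$
\end{example}

\subsection{Hidden states}

We now let $m=1$ and suppose that only a scalar signal $h(u(t))$ is observed, where $h\in\Ff$ is also unknown. A \emph{model} is a tuple $(n,\al,f,h,\chi)$ with $f$ and $h$ analytic and of finite type at $\chi$. We call a linear subspace $N\subseteq\RR^n$ \emph{redundant} if
\begin{align*}
Df(x)N\subseteq N,\qquad Dh(x)N=\{0\},
\end{align*}
for all $x$ near $\chi$. In this case $f$ and $h$ descend locally to $\RR^n/N$, and the resulting smaller model produces the same signal for small $t$. We call the model \emph{reduced} if $\{0\}$ is its only redundant subspace.

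For ODEs, every nonlinear change of coordinates produces another model with the same signal. The following theorem shows that a generic fractional order leaves only the affine ones. No genericity or nondegeneracy is required of the competing model.

\begin{theorem}\label{thm:hidden}
Let $(n,\al,f,h,\chi)$ be a reduced model with generic order, nondegenerate solution $u$, and $Dh(\chi)f(\chi)\ne0$. Let $(\tilde n,\tilde\al,\tilde f,\tilde h,\tilde\chi)$ be any model with $\tilde\al\in(0,1]$ whose solution $\tilde u$ on $[0,T]$ satisfies $\tilde h(\tilde u)=h(u)$ on $J$. Then $\al=q\tilde\al$ for an integer $q\ge1$, and $\tilde n\ge qn$. If $\tilde n\le n$, then $\tilde n=n$, $\tilde\al=\al$, and there is an invertible affine map $\Phi(x)=Mx+x_0$ with $u=\Phi(\tilde u)$ and
\begin{align*}
\tilde f=M^{-1}f\circ\Phi,\qquad\tilde h=h\circ\Phi
\end{align*}
near $\tilde\chi$.
\end{theorem}

\begin{proof}
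\emph{Reduction to equal orders.} The signals agree on $(0,T)$. The function $h(u(t))-h(\chi)$ is asymptotic to a nonzero multiple of $t^\al$, and it is a power series in $t^{\tilde\al}$. Hence $\al=q\tilde\al$ for an integer $q\ge1$, and $\tilde\al$ is generic.

Set $w_0:=u$ and $w_j:=I^{(q-j)\tilde\al}f(u)$ for $1\le j<q$. Then $w=(w_0,\dots,w_{q-1})$ solves the model of order $\tilde\al$ and dimension $qn$ with vector field
\begin{align*}
\hat f(x_0,\dots,x_{q-1})=(x_1,\dots,x_{q-1},f(x_0))
\end{align*}
and observable $h(x_0)$. The expansion of $w_j$ contains only powers $t^{k\tilde\al}$ with $k\equiv-j$ modulo $q$, and $I^{j\tilde\al}w_j=u-\chi$ for $j\ge1$. Hence $w$ is nondegenerate. The new model is also reduced. Indeed, $(D\hat f)^q$ acts as $Df(x_0)$ on each block, so the projection of a redundant subspace onto the first block is redundant for the original model and therefore zero. Applying $(D\hat f)^j$ then shows that the $j$th blocks vanish too. It thus suffices to treat the case $\tilde\al=\al$, and to prove there that $\tilde n\ge n$, with affine equivalence if $\tilde n=n$.

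\emph{The dimension bound.} The pair $(u,\tilde u)$ solves a system satisfying Assumption \ref{ass:main}. Let $W$ be the space of $c\in\RR^n$ for which $c\cdot U+\tilde c\cdot\tilde U$ is a polynomial for some $\tilde c\in\RR^{\tilde n}$, and let $N:=W^\perp$. Then $N\times\{0\}$ is contained in the space $V$ of the joint system.

Suppose that $r(U)=\tilde r(z,\tilde U)$ for scalar functions $r$ and $\tilde r$ of finite type, and let $v\in N$. Theorem \ref{thm:main} for the joint system gives $(\partial_vr)(U)=0$. Theorem \ref{thm:main} for the nondegenerate solution $u$ then gives $\partial_vr=0$. This applies to $r=h$. It also applies to $r=c\cdot f$ for every $c\in W$, because $D_t^\al$ maps polynomials in $t^\al$ to polynomials in $t^\al$, so that $c\cdot f(U)+\tilde c\cdot\tilde f(\tilde U)$ is a polynomial. Hence $N$ is redundant, and so $W=\RR^n$. In other words,
\begin{align*}
U=M\tilde U+R(z)
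\end{align*}
for a matrix $M\in\RR^{n\times\tilde n}$ and a vector polynomial $R$. Nondegeneracy of $u$ forces $M$ to have rank $n$, so $\tilde n\ge n$.

\emph{The case of equality.} If $\tilde n=n$, then $M$ is invertible. After transforming the second model by $\Phi(x)=Mx+R(0)$, we may assume that $U=\tilde U+R$ with $R(0)=0$. Let $\hat R$ be the polynomial with $D_t^\al R(t^\al)=\hat R(t^\al)$. The identities
\begin{align}\label{eq:shift}
h(x)=\tilde h(x-R(z)),\qquad f(x)=\tilde f(x-R(z))+\hat R(z)
\end{align}
hold for $x=U(z)$, and hence for all $(z,x)$ near $(0,\chi)$ by Theorem \ref{thm:main}. Taking $z=0$ gives $\tilde h=h$ and $D\tilde f=Df$. Differentiating \eqref{eq:shift} in $z$ then gives
\begin{align*}
Dh(x)R'(z)=0,\qquad Df(x)R'(z)=\hat R'(z)
\end{align*}
for all $(z,x)$ near $(0,\chi)$. The values $R'(z)$ span the same space as the coefficients of $R$, and this space contains the coefficients of $\hat R$. It is therefore redundant. Thus $R=0$, and \eqref{eq:shift} shows that the two models coincide.
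\end{proof}

\begin{example}
Consider the fractional Lotka-Volterra system, for which $f=(x(a-by),\,y(-c+dx))$ with $a,b,c,d>0$. Let the order be generic, and let $\chi$ be any point of the open positive quadrant other than the equilibrium. We claim that the solution is nondegenerate.

If $V=\{0\}$, then $x$ and $y$ are nonzero polynomials in $t^\al$. Since $D_t^\al$ lowers the degree, $a-by$ and $-c+dx$ must vanish, so $\chi$ is the equilibrium. If $V$ is a line with normal $w$, then $w\cdot f(U)$ is a polynomial, and Theorem \ref{thm:main} shows that $w\cdot f$ is constant on $\chi+V$. Its quadratic term on this line vanishes only if $w$ is parallel to $(1,0)$, $(0,1)$, or $(d,b)$. In each of these cases its linear term is nonzero, which proves the claim.

Hence every such solution determines the equation. The model with $h(x,y)=x$ is reduced, so if $y(0)\ne a/b$, the prey population alone determines the system up to an affine change of coordinates. At order one, in contrast, the library $\{1,x,y,\log x,\log y\}$ is linearly dependent along every positive solution. \hfill$\blacksquare$
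\end{example}

\begin{remark}
The restriction to functions of finite type is essential. In Theorem \ref{thm:hidden}, the signal has the form $Y(t^\al)$ with $Y'(0)\ne0$, and its Caputo derivative has the form $\hat Y(t^\al)$. For small $t$, the signal therefore solves the scalar equation with analytic right-hand side $\hat Y\circ Y^{-1}$. The theorem implies that no closed formula describes this function when $n\ge2$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Fractional ODEs of arbitrary order}

In this subsection, $m=1$ and Assumption \ref{ass:main} is dropped. We first show that Theorem \ref{thm:main} fails at every rational order.

\begin{example}\label{ex:rational}
Let $\al=a/q\in(0,1)$. For $j=1,\dots,a+1$, consider the cyclic linear system
\begin{align*}
D_t^\al w_{j,i}=w_{j,i+1}\quad(0\le i<q-1),\qquad D_t^\al w_{j,q-1}=j^aw_{j,0},
\end{align*}
with initial condition $(1,0,\dots,0)$. The matrix $B$ of the direct sum of these systems has distinct nonzero eigenvalues, and the initial condition $\chi$ is a cyclic vector. Since $U_k=B^k\chi/\gamma_k$, the solution is nondegenerate. However, $w_{j,0}=1+j^aI^aw_{j,0}$, and so
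\begin{align*}
w_{j,0}(t)=\sum_{k\ge0}\frac{(jt)^{ak}}{(ak)!}=\frac1a\sum_{\omega^a=1}\bigl(e^{\omega t}\bigr)^j.
\end{align*}
These are $a+1$ polynomials in $a$ functions, so they are algebraically dependent. \hfill$\blacksquare$
\end{example}

The spectrum in this example is invariant under multiplication by $e^{2\pi\ii/q}$. We call complex numbers $\mu_1,\dots,\mu_n$ \emph{nonresonant} for $\al$ if they are distinct and nonzero and if, when $\al=a/q$ in lowest terms, no nonempty subset of them is invariant under multiplication by $e^{2\pi\ii/q}$. The last condition is void for irrational $\al$ and automatic for $q>n$. Let $E_\al(z)=\sum_{k\ge0}z^k/\Gamma(1+k\al)$ denote the Mittag-Leffler function.

\begin{proposition}\label{prop:ml}
Let $\al\in(0,1)$, and let $\mu_1,\dots,\mu_n$ be nonresonant for $\al$. Then the functions $E_\al(\mu_1z),\dots,E_\al(\mu_nz)$ are algebraically independent over $\CC$.
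\end{proposition}

The proof is given in Appendix \ref{ap:ml}. We transfer this result to nonlinear systems by linearization and an analyticity argument of the kind used in \cite{boulle}.

\begin{theorem}\label{thm:all}
Let $\al\in(0,1)$ be arbitrary, and let $f$ be analytic on $X$. Suppose that $f$ has an equilibrium $x_*\in X$ at which the $n$ eigenvalues of $Df(x_*)$ are nonresonant for $\al$. Let $\theta^1,\theta^2,\dots$ be finitely or countably many linearly independent analytic functions on $X$. Then, for almost every $\chi\in X$, the functions $\theta^i(u)$ are linearly independent on $J$. If the components of $f$ lie in the span of the $\theta^i$, then for almost every $\chi$, no other order $\beta\in(0,1]$ and vector field $g$ with components in this span satisfy $D_t^\beta u=g(u)$ on $J$.
\end{theorem}

\begin{proof}
It suffices to consider a finite library $\theta^1,\dots,\theta^p$. By \eqref{eq:recursion}, the entries of the infinite matrix $([z^k]\theta^i(U))_{k,i}$ are analytic functions of $\chi\in X$. We show that one of its $p\times p$ minors is nonzero for some $\chi$. That minor is then nonzero almost everywhere, which gives the first claim.

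By choosing a basis adapted to the order of vanishing at $x_*$, we may assume that the lowest-order homogeneous Taylor terms $H_1,\dots,H_p$ of $\theta^1,\dots,\theta^p$ at $x_*$ are linearly independent. Let $d_i$ be the degree of $H_i$, and let $B=Df(x_*)$. Choose $v\in\RR^n$ with a nonzero component along each eigenvector of $B$. For $\chi=x_*+\varepsilon v$, recursion \eqref{eq:recursion} gives $U=x_*+\varepsilon E_\al(zB)v+\Oo(\varepsilon^2)$ coefficientwise. Hence
\begin{align*}
\varepsilon^{-d_i}\theta^i(U)\to H_i\bigl(E_\al(zB)v\bigr)
\end{align*}
coefficientwise as $\varepsilon\to0$. The components of $E_\al(zB)v$ arise from the functions $E_\al(\mu_jz)$, with $\mu_j$ the eigenvalues of $B$, by an invertible linear map. They are algebraically independent by Proposition \ref{prop:ml}. The $p$ limits are therefore linearly independent, and some minor is nonzero for small $\varepsilon\ne0$.

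For the second claim, note that $f(\chi)\ne0$ for almost every $\chi$. The argument for case (a) of Theorem \ref{thm:recovery} does not use genericity and gives $\beta=\al$. The first claim then gives $g=f$.
\end{proof}

Theorem \ref{thm:all} applies to the Riccati and Lotka-Volterra examples of \cite{wk}, where $\al=\frac23$. It also applies to the Duffing field $f=(y,-x-x^3)$ for every $\al\in(0,1)\setminus\{\frac12\}$, although at order one each of its trajectories lies on an algebraic curve.

\subsection{Fractional PDEs}

We next consider equations on $\TT=[0,2\pi)$ with periodic boundary conditions,
\begin{align}\label{eq:pde}
u_t=-\kappa(-\Delta)^\al u+f[u].
\end{align}
Here, $\kappa\ne0$, the operator $(-\Delta)^\al$ has Fourier multiplier $|k|^{2\al}$, and $f[u]=f(u,u_x,\dots,\partial_x^ru)$ is a real differential polynomial. The role of the $\gamma_k$ is now played by the numbers $p^{2\al}$, where in this subsection $p$ ranges over the primes. These numbers are algebraically independent over $\QQ$ for all but countably many $\al$, since distinct monomials in them are distinct exponential functions of $\al$. Every such $\al$ is irrational.

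We consider trigonometric polynomials as initial data, as in most of the experiments of \cite{wk}. On such data, every $(-\Delta)^\beta$ acts as a polynomial in $\partial_x^2$, so the initial state alone cannot reveal the order. We call $u$ \emph{band-limited} if only finitely many of its Fourier coefficients are nonzero functions of $t$.

\begin{theorem}\label{thm:pde}
Let $\al\in(0,1)$ be such that the numbers $p^{2\al}$ are algebraically independent over $\QQ$. Let $u$ be a smooth real solution of \eqref{eq:pde} on $[0,T]\times\TT$ whose initial value is a trigonometric polynomial, and assume that smooth solutions with this initial value are unique on each interval $[0,T']\subseteq[0,T]$. Then the following are equivalent.
\begin{itemize}
\item[(i)] The solution $u$ is not band-limited.
\item[(ii)] If $u_t=-\tilde\kappa(-\Delta)^\beta u+g[u]$ with $\beta>0$, $\tilde\kappa\in\RR$, and a differential polynomial $g$ of any order and degree, then $(\beta,\tilde\kappa,g)=(\al,\kappa,f)$.
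\end{itemize}
\end{theorem}

\begin{proof}
On a band-limited solution, every $(-\Delta)^\beta$ acts as a polynomial in $\partial_x^2$, so (ii) fails. We now assume (i). The Taylor coefficients $u_j(x)$ of $u$ at $t=0$ satisfy
\begin{align}\label{eq:pde_recursion}
(j+1)u_{j+1}=-\kappa(-\Delta)^\al u_j+[t^j]f[u],
\end{align}
so they are trigonometric polynomials. Let $\Sigma=-\Sigma$ be the set of frequencies occurring in them.

Suppose that $\Sigma$ is finite. The Galerkin truncation of \eqref{eq:pde} to these frequencies has a solution that is analytic in $t$ and has Taylor coefficients $u_j$. Its residual in \eqref{eq:pde} is analytic in $t$ with zero Taylor series, and so it vanishes. By uniqueness, this solution equals $u$ as long as it exists, and hence up to time $T$. This contradicts (i). Thus $\Sigma$ is infinite, and in particular $f$ has degree $d\ge2$. From now on, $u$ denotes the formal series $\sum_ju_jt^j$.

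\emph{Infinitely many primes divide nonzero elements of $\Sigma$.} Suppose not. We use the theorem on unit equations \cite{evertse}: in a finitely generated subgroup of $\QQ^\times$, the equation $x_1+\dots+x_s=1$ has only finitely many solutions without a vanishing subsum. It gives $C\ge1$ such that, in every minimal vanishing sum of at most $2d$ nonzero elements of $\Sigma$, all ratios of terms have modulus at most $C$.

Let $\psi(k_1,\dots,k_d)$ be the coefficient of $c_1\cdots c_d$ in $f[\sum_ic_ie^{\ii k_ix}]$ at $x=0$. This is a nonzero polynomial, since distinct differential monomials of degree $d$ contribute nonzero multiples of distinct monomial symmetric polynomials. As $\Sigma$ is infinite, we can successively choose positive $k_1,\dots,k_d\in\Sigma$ with $k_{i+1}>Ck_i$ and $\psi(k_1,\dots,k_d)\ne0$.

Suppose that $k_1+\dots+k_d=l_1+\dots+l_s$ with $s\le d$ and $l_i\in\Sigma\setminus\{0\}$, and split the difference of the two sides into minimal vanishing sums. Each of them has at least two terms and contains at most one $k_i$. Hence $s=d$, and the $l_i$ are a permutation of the $k_i$. In particular, $k_1+\dots+k_d\notin\Sigma$, and the Fourier coefficient of \eqref{eq:pde} at this frequency reads
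\begin{align*}
0=\psi(k_1,\dots,k_d)\,\widehat u_{k_1}(t)\cdots\widehat u_{k_d}(t).
\end{align*}
This is impossible, as each factor is a nonzero formal power series.

\emph{Differentiating the solution.} Let $P$ be any differential polynomial, and let $K$ be generated by $\ii$, $\kappa$, and the coefficients of $f$, $P$, and $u_0$. By Lemma \ref{lem:derivation}, for all but finitely many $p$ there is a derivation $\delta_p$ of $\CC$ that vanishes on $K$ and satisfies $\delta_p|k|^{2\al}=v_p(k)|k|^{2\al}$ for $k\ne0$, where $v_p(k)$ is the exponent of $p$ in $k$. We let it act on Fourier coefficients. For infinitely many such $p$, there is a first index $j$ for which $u_j$ contains a nonzero frequency divisible by $p$. Then \eqref{eq:pde_recursion} gives
\begin{align}\label{eq:pde_leading}
\delta_pu=w_pt^{j+1}+\text{higher powers of }t,\qquad w_p=-\frac{\kappa}{j+1}\sum_{k\ne0}v_p(k)|k|^{2\al}\widehat{(u_j)}_k\,e^{\ii kx}.
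\end{align}
The trigonometric polynomial $w_p$ is nonzero, and its frequencies are nonzero multiples of $p$.

\emph{The orders agree.} A competing equation gives $\mathcal Mu=P[u]$, where $P=f-g$ and $\mathcal M$ has multiplier $\mathcal M_k=\kappa|k|^{2\al}-\tilde\kappa|k|^{2\beta}$. Let $k>0$ be a frequency of $w_p$, and hence of $u_j$. Applying $\delta_p$ to the coefficient of $t^je^{\ii kx}$ gives $\delta_p\mathcal M_k=0$. Applying it to the coefficient of $t^{j+1}e^{\ii kx}$ then gives
\begin{align*}
\mathcal M_k\widehat{(w_p)}_k=\widehat{(Lw_p)}_k,
\end{align*}
where $L$ is the linearization of $P$ at $u_0$. If $p$ exceeds all frequencies in the coefficients of $L$, only the means of these coefficients contribute to the right-hand side. Thus $\mathcal M_k$ agrees with one fixed polynomial in $k$ for arbitrarily large $k$. A nontrivial combination of distinct real powers of $k$ has no arbitrarily large zeros. Since $2\al$ is not an integer and $\kappa\ne0$, we obtain $\beta=\al$ and $\tilde\kappa=\kappa$. Hence $(f-g)[u]=0$.

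\emph{The nonlinearities agree.} Suppose that $P[u]=0$ for a nonzero differential polynomial $P$, chosen of minimal degree. The coefficients of the linearization of $P$ at $u$ are partial derivatives of $P$ evaluated at $u$, so by minimality they do not all vanish. Let $L_0$ be the coefficient of the lowest power of $t$ in this linearization. It is a nonzero linear differential operator in $x$ with analytic coefficients, and it does not depend on $p$. Applying $\delta_p$ to $P[u]=0$ and using \eqref{eq:pde_leading} gives $L_0w_p=0$ for infinitely many $p$. These $w_p$ span an infinite-dimensional space, whereas the analytic solutions of $L_0w=0$ form a finite-dimensional space. This contradiction shows that $f=g$.
\end{proof}

Condition (i) holds for every nonconstant trigonometric polynomial as initial value if the top-degree part $f_d$ of $f$ has degree $d\ge2$ and satisfies $f_d(1,\ii k,\dots,(\ii k)^r)\ne0$ for all integers $k\ge1$. Indeed, a highest frequency $k$ would produce a term at frequency $dk$ that nothing cancels. This covers the fractional Burgers, Fisher, and Allen-Cahn equations.

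\section{Global recovery by pSTLSQ}\label{sec:pstlsq}

We return to system \eqref{eq:system} and write $\al_*$ for its order. Let $f^\ell=\sum_{i=1}^p(\xi_*^\ell)^i\theta^i$ for an analytic library, let $\Xi_*=(\xi_*^1,\dots,\xi_*^n)\ne0$ have support $S_*$, and let $\lambda_*$ be the smallest modulus of its nonzero entries. We search for the order in a compact set $\Omega\subset(0,1)^m$ containing $\al_*$.

\textbf{Data and algorithm.} The data are samples of one solution at the times $k\Delta t$, $k\ge0$, each with error at most $\varepsilon$. As in \cite{wk}, the matrix $A$ contains the sampled library, and $b_{\al,\ell}$ is the L1 approximation of $D_t^{\al^{\sigma(\ell)}}u^\ell$, i.e., the Caputo derivative of the piecewise linear interpolant of the data. We keep the rows with $k\Delta t\in J$ and multiply them by $\sqrt{\Delta t}$. The pSINDy objective is
\begin{align*}
F(\al,\Xi)=\sum_{\ell=1}^n\|A\xi^\ell-b_{\al,\ell}\|_2^2+\lambda^2\|\Xi\|_0.
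\end{align*}
For a support $S$, let $\phi_S(\al)$ be the least-squares coefficients on $S$, extended by zero, and let $G_S(\al)$ be the squared residual. We omit the subscript for the full library. Exact pSTLSQ starts from $\al_0\in\Omega$ and $\Xi_0=\phi(\al_0)$. It lets $S_k$ be the set of positions at which $\Xi_k$ has modulus at least $\lambda$, takes any minimizer $\al_{k+1}$ of $G_{S_k}$ on $\Omega$, and sets $\Xi_{k+1}=\phi_{S_k}(\al_{k+1})$.

\begin{theorem}\label{thm:pstlsq}
Suppose that one of the following holds.
\begin{itemize}
\item The order $\al_*$ is generic, $u$ is nondegenerate, the library is linearly independent and lies in $\Ff$, and either $m=1$ or condition (b) of Theorem \ref{thm:recovery} holds.
\item The hypotheses of Theorem \ref{thm:all} hold, and $\chi$ lies outside its null set.
\end{itemize}
Let $\eta:=\Delta t+\varepsilon/\Delta t$. Then $A$ has full column rank for small $\eta$, and each of the following holds once $\eta$ is sufficiently small in terms of the quantities fixed in it.
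\begin{itemize}
\item[(a)] Let $0<\lambda<\lambda_*$. If $\al_0$ minimizes $G$, then $S_k=S_*$ for all $k\ge0$.
\item[(b)] Let $\al_0\in\Omega$ lie outside a null set, which is finite for $m=1$, and let $\lambda>0$ be sufficiently small depending on $\al_0$. Then $S_k=S_*$ for all $k\ge1$.
\item[(c)] Let $\lambda>0$ be sufficiently small. Then every global minimizer of $F$ has support $S_*$.
\end{itemize}
In (a) and (b), $(\al_k,\Xi_k)\to(\al_*,\Xi_*)$ as $\eta\to0$, uniformly in $k\ge1$.
\end{theorem}

\begin{proof}
Write $J=[T_0,T_1]$. By Lemma \ref{lem:reg}, $u'$ is integrable on $(0,T_1)$ and continuous on $(0,T)$. The slopes of the noiseless interpolant therefore converge to $u'$ in $L^1$ and uniformly on $[T_0/2,T_1]$, and the errors in the data change them by at most $2\varepsilon/\Delta t$. Splitting the Caputo integral at $T_0/2$ shows that the L1 approximations converge to the exact derivatives as $\eta\to0$, uniformly in $\al\in\Omega$ and in the grid points of $J$. The exact derivatives are jointly continuous in $(\al,t)$ and analytic in $\al$.

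Consequently, all inner products between the columns of $A$ and the vectors $b_{\al,\ell}$ converge, uniformly on $\Omega$, to the corresponding inner products in $L^2(J)$. By Theorem \ref{thm:recovery} or Theorem \ref{thm:all}, the limiting Gram matrix of the library is invertible. Hence $A$ has full column rank for small $\eta$, and $G_S$ and $\phi_S$ converge uniformly on $\Omega$ to functions $G_S^0$ and $\phi_S^0$ that are analytic on $(0,1)^m$. The same theorems give
\begin{align}\label{eq:zero}
G_S^0(\al)=0\quad\Longleftrightarrow\quad\al=\al_*\text{ and }S\supseteq S_*,
\end{align}
and in this case $\phi_S^0(\al_*)=\Xi_*$. By compactness of $\Omega$, for every $S\supseteq S_*$ all minimizers of $G_S$ tend to $\al_*$, and the corresponding coefficients tend to $\Xi_*$. For $0<\lambda<\lambda_*$ and small $\eta$, thresholding these coefficients thus returns $S_*$. This proves (a) and the convergence statement.

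For (b), it remains to ensure that $S_0\supseteq S_*$. The entries of $\phi^0$ indexed by $S_*$ are analytic and nonzero at $\al_*$. Their zeros in $\Omega$ therefore form a null set, which is finite if $m=1$. For any other $\al_0$, it suffices to take $\lambda$ smaller than $\lambda_*$ and than the moduli of these entries at $\al_0$.

For (c), let $G_{\min}$ be the minimum of $G_S^0(\al)$ over $\al\in\Omega$ and $S\not\supseteq S_*$. It is positive by \eqref{eq:zero}, and we choose $\lambda$ with $\lambda^2|S_*|<G_{\min}$. As $\eta\to0$, we have $F(\al_*,\Xi_*)\to\lambda^2|S_*|$. In contrast, $F\ge G_{\min}-o(1)$ on supports that do not contain $S_*$, and $F\ge\lambda^2(|S_*|+1)$ on supports that strictly contain it.
\end{proof}

Part (a) corresponds to the schedule $\nu_{-1}=\infty$ of \cite{wk} and needs no initial guess. The exceptional points in (b) are orders at which a true coefficient of the full fit vanishes. They were observed numerically in \cite[Section 5.3]{wk}.

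\section{Discussion}\label{sec:discussion}

For generic orders, we determined all closed-form relations along a solution of a Caputo system. As a result, the rank of the linear library decides whether a bounded trajectory of a single-order system identifies its equation, and a single scalar signal fixes a reduced, nondegenerate model up to affine coordinates. The full-rank assumption of \cite{wk} and the absence of competing representations then follow from the equation itself, and exact pSTLSQ recovers the true model without a local initialization.

These results have two limitations. First, the exceptional set of Theorem \ref{thm:main} is countable and contains the rational orders, but we do not know whether it contains anything else. We also cannot verify that any familiar constant is generic. Theorem \ref{thm:all} covers explicit orders, at the price of a spectral condition and a null set of initial conditions. Whether Theorem \ref{thm:main} holds for polynomial $f$ and $h$ at every irrational order remains open.

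Second, the proofs give no lower bound on the smallest singular value of $A$, and hence no explicit noise level in Theorem \ref{thm:pstlsq}. Such a bound must deteriorate near the rational orders of Example \ref{ex:rational} and, for conservative systems, as $\al\to1$. The analysis in \cite{hossain} likewise shows that an order that is determined by exact data can be poorly determined by noisy data. Quantifying the conditioning in terms of the order and the degree of the library is a natural next step.

\begin{thebibliography}{99}

\bibitem{alavi} S.~M.~M. Alavi, A. Mahdi, P.~E. Jacob, S.~J. Payne, and D.~A. Howey. Structural identifiability analysis of fractional order models with applications in battery systems. arXiv:1511.01402, 2015.

\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.

\bibitem{bays} M. Bays, J. Kirby, and A.~J. Wilkie. A Schanuel property for exponentially transcendental powers. \emph{Bull. London Math. Soc.} 42 (2010), 917--922.

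\bibitem{bender} E.~A. Bender. An asymptotic expansion for the coefficients of some formal power series. \emph{J. London Math. Soc.} (2) 9 (1975), 451--458.

\bibitem{bhalekar} S. Bhalekar and M. Patil. Nonexistence of invariant manifolds in fractional order dynamical systems. arXiv:1912.09668, 2019.

\bibitem{borinsky} M. Borinsky. Generating asymptotics for factorially divergent sequences. \emph{Electron. J. Combin.} 25 (2018).

\bibitem{boulle} N. Boull\'e, D. Halikias, S.~E. Otto, and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

\bibitem{brunton} S.~L. Brunton, J.~L. Proctor, and J.~N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016), 3932--3937.

\bibitem{evertse} J.-H. Evertse. On sums of $S$-units and linear recurrences. \emph{Compositio Math.} 53 (1984), 225--244.

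\bibitem{hossain} M.~B. Hossain and M.~S. Alam. Fractional order or false memory: identifiability of Caputo SIR models from incidence data. arXiv:2611.25440, 2026.

\bibitem{lubich} C. Lubich. Runge-Kutta theory for Volterra and Abel integral equations of the second kind. \emph{Math. Comp.} 41 (1983), 87--102.

\bibitem{miller} R.~K. Miller and A. Feldstein. Smoothness of solutions of Volterra integral equations with weakly singular kernels. \emph{SIAM J. Math. Anal.} 2 (1971), 242--258.

\bibitem{podlubny} I. Podlubny. \emph{Fractional Differential Equations}. Academic Press, 1999.

\bibitem{ritt} J.~F. Ritt and E. Gourin. An assemblage-theoretic proof of the existence of transcendentally transcendental functions. \emph{Bull. Amer. Math. Soc.} 33 (1927), 182--184.

\bibitem{scholl} P. Scholl, A. Bacho, H. Boche, and G. Kutyniok. Symbolic recovery of differential equations: the identifiability problem. arXiv:2210.08342, 2022.

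\bibitem{shidlovskii} A.~B. Shidlovskii. \emph{Transcendental Numbers}. De Gruyter, 1989.

\bibitem{shumaylov} Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, and C.-B. Sch\"onlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860, 2025.

\bibitem{stanhope} S. Stanhope, J.~E. Rubin, and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. \emph{SIAM J. Appl. Dyn. Syst.} 13 (2014), 1792--1815.

\bibitem{sussmann} H.~J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. \emph{Math. Systems Theory} 10 (1977), 263--284.

\bibitem{thanasutives} P. Thanasutives and Y. Kawahara. Robust data-driven discovery of fractional differential equations via weak formulations and Pareto-based subset selection. arXiv:2608.12879, 2026.

\bibitem{wk} M. Wendels and J.~N. Kutz. Data-driven discovery of sparse governing equations with parameterized operators. arXiv:2611.28556, 2026.

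\end{thebibliography}

\appendix

\section{Regularity of solutions}\label{ap:reg}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
For (a), consider the Banach algebra of power series with norm $\sum_k|H_k|\rho^{|k|}$. For a unit vector $e$, the linear map $z^k\mapsto(\gamma_k/\gamma_{k+e})z^{k+e}$ has norm at most $2\rho$, since $\frac12\le\Gamma\le1$ on $[1,2]$ and $\Gamma$ is increasing on $[2,\infty)$. Under the substitution $z=t^\al$, this map becomes $I^{e\cdot\al}$. The map $U\mapsto f(U)$ is bounded and Lipschitz on a small ball around the constant series $\chi$, with constants independent of $\rho$. For small $\rho$, the contraction principle therefore gives a convergent series satisfying \eqref{eq:recursion}. Then $U(t^\al)$ solves the integral equation for small $t$, and it equals $u$ by uniqueness.

For (b), fix $T'<T$ and extend $f$ holomorphically to a complex neighborhood of $u([0,T])$. For real $s$ near $1$, the function $u_s(t):=u(st)$ depends continuously on $s$ and solves
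\begin{align*}
v^\ell=\chi^\ell+s^{\al^{\sigma(\ell)}}I^{\al^{\sigma(\ell)}}f^\ell(v),\qquad\ell=1,\dots,n,
\end{align*}
in $C([0,T'];\CC^n)$. This equation is holomorphic in $(s,v)$ near $(1,u)$. Its linearization in $v$ is the identity minus a weakly singular Volterra operator, and so it is invertible. By the implicit function theorem, $s\mapsto u_s$ is analytic near $s=1$. For fixed $t\in(0,T']$, both $u(st)$ and
\begin{align*}
\bigl(I^{1-b}(u-\chi)\bigr)(st)=s^{1-b}\bigl(I^{1-b}(u_s-\chi)\bigr)(t)
\end{align*}
are therefore analytic in $s$ near $1$, which proves the claim.
\end{proof}

\section{Algebraic independence of Mittag-Leffler functions}\label{ap:ml}

For rational $\al$, the function $E_\al$ is a sum of hypergeometric functions, and independence results of this type belong to the theory of $E$-functions \cite{shidlovskii}. The following argument treats all orders at once. It uses the linearization of factorially divergent series due to Bender \cite{bender}, see also \cite{borinsky}, which we reprove in the form needed.

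\begin{proof}[Proof of Proposition \ref{prop:ml}]
Set $b_k:=\Gamma(k\al)$ for $k\ge1$, and define the formal series
\begin{align*}
Y_j(x):=-\sum_{k\ge1}\frac{\mu_j^{-k}x^k}{\Gamma(1-k\al)}=-\frac1\pi\sum_{k\ge1}b_k\sin(\pi k\al)\,\mu_j^{-k}x^k.
\end{align*}
We will use twice that a finite linear combination of unimodular exponentials tending to zero at infinity vanishes identically, as one sees from its mean square.

\emph{The series $Y_j$ are algebraically independent.} Suppose that $P(Y)=0$ for a nonzero polynomial $P$ of minimal degree. After discarding the variables that do not occur in $P$, minimality gives $\partial_jP(Y)\ne0$ for every $j$. After rescaling $x$, we may assume that $\min_j|\mu_j|=1$, so that $[x^k]Y_j=\Oo(b_k)$.

For fixed $s\ge1$, we have
\begin{align}\label{eq:convolution}
\sum_{i=s}^{k-s}b_ib_{k-i}=\Oo(b_{k-s}).
\end{align}
Indeed, fix an integer $L\ge1/\al$, and recall that $b_{k-1}/b_k\sim(k\al)^{-\al}$. The first and last $L$ terms are $\Oo(b_{k-s})$. By log-convexity of $\Gamma$, the remaining terms sum to at most $kb_{s+L}b_{k-s-L}=\Oo(b_{k-s})$.

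We claim that, for every polynomial $Q$ and fixed $r\ge0$,
\begin{align}\label{eq:bender}
[x^k]Q(Y)=\sum_j\sum_{i=0}^r\bigl([x^i]\partial_jQ(Y)\bigr)\,[x^{k-i}]Y_j+\Oo(b_{k-r-1}).
\end{align}
This holds for constants and coordinates, is preserved by sums, and implies $[x^k]Q(Y)=\Oo(b_k)$. For two series $H$ and $H'$ with coefficients $\Oo(b_k)$, estimate \eqref{eq:convolution} gives
\begin{align*}
[x^k](HH')=\sum_{i=0}^r\bigl(H_iH'_{k-i}+H'_iH_{k-i}\bigr)+\Oo(b_{k-r-1}).
\end{align*}
By the product rule, \eqref{eq:bender} is therefore also preserved by products, which proves the claim.

Let $r$ be the smallest order of vanishing of $\partial_jP(Y)$ among the indices with $|\mu_j|=1$, and set $c_j:=[x^r]\partial_jP(Y)$ for these indices. We apply \eqref{eq:bender} to $Q=P$ with $k+r$ in place of $k$ and divide by $b_k$. The terms with $|\mu_j|>1$ tend to zero, so
\begin{align*}
\sin(\pi k\al)\,s_k\to0,\qquad s_k:=\sum_{|\mu_j|=1}c_j\mu_j^{-k}.
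\end{align*}
Hence $\sin(\pi k\al)s_k=0$ for all $k\ge1$. If $\al$ is irrational, all $s_k$ vanish, and so do all $c_j$, contrary to the choice of $r$. If $\al=a/q$ in lowest terms, then $s_k=0$ unless $q$ divides $k$. With $\zeta=e^{2\pi\ii/q}$, this gives $s_k=\zeta^{-k}s_k=\sum_jc_j(\zeta\mu_j)^{-k}$ for all $k\ge1$. The nonempty set $\{\mu_j:c_j\ne0\}$ is then invariant under multiplication by $\zeta$, contrary to nonresonance.

\emph{The functions are algebraically independent.} Choose a ray $z=\rho e^{\ii\vartheta}$ on which $|\arg(\mu_jz)|\ne\pi\al/2$ for all $j$. By the classical expansions \cite[Theorems 1.3 and 1.4]{podlubny}, we have on this ray
\begin{align*}
E_\al(\mu_jz)=R_j(\rho)+\begin{cases}\al^{-1}\exp(\omega_j\rho^{1/\al}),&|\arg(\mu_jz)|<\pi\al/2,\\0,&\text{otherwise},\end{cases}
\end{align*}
where $\omega_j=(\mu_je^{\ii\vartheta})^{1/\al}$ has positive real part in the first case, and $R_j$ has the full asymptotic expansion $Y_j(1/z)$ as $\rho\to\infty$. Suppose that a nonzero polynomial $P$ annihilates the functions $E_\al(\mu_jz)$. Expanding it around $R=(R_1,\dots,R_n)$ gives a finite sum
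\begin{align*}
\sum_\omega\exp(\omega\rho^{1/\al})\,Q_\omega(R)=0
\end{align*}
with distinct $\omega$ and polynomials $Q_\omega$. Since the $\omega_j$ have positive real parts, $Q_0=P\ne0$. By the first part of the proof, every nonzero $Q_\omega$ satisfies $Q_\omega(R)\sim C_\omega\rho^{-d_\omega}$ with $C_\omega\ne0$. Among these terms, we select those with the largest real part of $\omega$, and among them those with the smallest $d_\omega$. Dividing by their common growth shows that the sum of $C_\omega\exp(\ii\rho^{1/\al}\operatorname{Im}\omega)$ over the selected terms tends to zero. This is impossible, since their imaginary parts $\operatorname{Im}\omega$ are distinct.
\end{proof}

\end{document}
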